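# Nearest Neighbor Search When Asking Again Does Not Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Nearest Neighbor Search under Uncertainty (NNSU) average repeated calls to a noisy distance oracle. We ask what is possible when part of the error, of scale $\tau$, belongs to the pair of points and survives averaging. We give a cover tree whose nodes are crowds of nearby points, which stand in for repeated measurements. It is built online in polynomial time, and on every doubling metric it nearly attains the best possible local accuracy. For $D$-dimensional data and additive accuracy $\epsilon$, a search takes $\tilde O(\epsilon^{-2})$ calls, whatever $\tau$ is. Construction takes $\tilde O(\epsilon^{-D-2}\max\{1,\tau^2/\epsilon^2\})$ calls. Both bounds are optimal up to logarithms, the second among structures with fast queries. Persistence therefore costs a factor $\tau^2/\epsilon^2$, which can be paid entirely at build time. The lower bound holds for fully adaptive algorithms and rests on a differential inequality for a fourth moment of the likelihood ratio.

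## 1 Introduction

Suppose a new host must find a nearby server from delay measurements. Some of the error comes from momentary congestion, and averaging removes it. Some comes from the route joining the two machines, and it reappears in every measurement. Human similarity judgements behave in the same way: a person who is asked twice about one pair tends to repeat the first answer.

Mason, Tripathy and Nowak [1] introduced NNSU and the Bandit Cover Tree for an oracle whose calls are independent. We study the version in which they are not.

> **Persistent NNSU, problem statement.** A set $X$ of $n$ points and a later query $q$ lie in an unknown metric space. An oracle call returns a distance plus noise. Part of the noise is drawn once per pair and never changes. Using few calls, preprocess $X$ and then find $\hat x\in X$ with $d(q,\hat x)\le\min_{x\in X}d(q,x)+\epsilon$, with probability at least $1-\delta$.

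A method that averages calls on one pair now converges to the wrong value. To see past the persistent error at $x$, one can average over many different points close to $x$. But finding those points is itself a proximity problem at the accuracy being sought. We show how to break this circle one scale at a time, and we determine what doing so must cost.

### 1.1 Related Work

With exact distances, search under a bounded expansion or doubling constant is treated in [3, 4, 5]. Independent noise is treated in [1] and, for nearest neighbor graphs, in [2]. Our traversals follow the cover tree routines of [1, 5].

Persistent noise has been studied for sorting [6] and for clustering with a faulty oracle [7]. From Mazumdar and Saha [7] we take the idea of holding unassigned points in a pool until a cluster can be extracted. Their lower bound charges each point for its own label. It does not give ours, because a search structure need not label every point. For a fixed set of measured pairs, information percolation [8, 9] bounds what can be learned about a single pair of labels. We need such a bound for adaptively chosen pairs.

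The closest work recovers distances from one noisy observation per pair, and we borrow its device of averaging over local clusters. Fefferman, Marty and Ren [10] treat manifolds in polynomial time using $\tilde O(\epsilon^{-2D-2})$ points; see also [11]. For general metric measure spaces whose balls have mass $\gtrsim r^D$, Huang, Jiradilok and Mossel [12] show that $\tilde\Theta(\epsilon^{-D-2})$ points are necessary and sufficient. Our threshold on $n$ is the search analogue of theirs. Their model is more general than ours and needs no doubling assumption, but their cluster search takes time exponential in $\epsilon^{-2}$.

These works do not aim to minimize oracle calls. Reading all pairs among $\epsilon^{-D-2}$ points would take about $\epsilon^{-2D-4}$ calls.

### 1.2 Main Contributions

We introduce the *Crowd Cover Tree*. It accepts points in any order and is told neither the dimension nor the density of the data. Its error near $x$ is governed by the radius $r$ at which $r^2|B(x,r)|$ becomes logarithmic (Theorem 4), and this is nearly optimal on every data set (Proposition 5). Theorems 6 and 7 bound its search and insertion costs.

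Our main result, Theorem 9, gives matching upper and lower bounds on $D$-dimensional data. Up to logarithmic factors, they are as follows.

| Persistent scale | Calls per query | Calls to build, given optimal queries |
|---|---|---|
| $\tau\le\epsilon$, including the model of [1] | $\epsilon^{-2}$ | $\epsilon^{-D-2}$ |
| $\epsilon\le\tau\le1$ | $\epsilon^{-2}$ | $\tau^2\epsilon^{-D-4}$ |

The key to the lower bound is Lemma 10. Suppose points carry hidden signs, and each product of two signs can be observed once with signal strength $\theta$. Then guessing even one product, of the algorithm's choice, takes $\tilde\Omega(\theta^{-4})$ adaptive calls. With repetition, $O(\theta^{-2})$ calls suffice.

### 1.3 Notation

For a known $\tau\in[0,1]$, a call on a pair of distinct points returns
$$\mathsf Q(x,y)=d(x,y)+\tau\,\xi_{xy}+\sqrt{1-\tau^2}\,\eta .$$
The variable $\xi_{xy}$ is drawn once per unordered pair, and $\eta$ is drawn at each call. All these variables are independent, centered and $1$-subGaussian. The model of [1] is the case $\tau=0$.

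**Until Section 4.4 we take $\tau=1$.** Write $Y_{xy}=\mathsf Q(x,y)$ and $Y_{xx}=0$. No pair is called twice. The points and their order are fixed independently of the noise.

We assume $n\ge2$ and $\delta\le1/2$, and we put $L=\log(n/\delta)$. A bound $R\ge\max\{2,\operatorname{diam}X\}$ is known. The set $B(z,r)$ consists of the points of $X$ within distance at most $r$ of $z$. The query $q$ is a new point, and $x_q$ is a nearest point of $X$ to it.

For nonempty sets $A,A'$, let $d(A,A')$ be the **average** of $d$ over $A\times A'$, and let $\hat d(A,A')$ be the average of $Y$. We identify points with singletons. Average distances satisfy the triangle inequality, although $d(A,A)$ may be positive. Finally, $\|\cdot\|$ is the operator norm, and $d_S,Y_S$ are the matrices of true and observed distances on a set $S$.

## 2 Cover Trees Whose Nodes Are Crowds

Level $i$ of the tree has resolution
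$$r_i=16\sqrt L\,2^i .$$
One measurement is accurate enough at levels $i\ge0$. Level $i<0$ needs an average of $4^{-i}$ measurements. The root is at level $i_{\rm top}$, the least $i\ge0$ with $r_i\ge2R$.

Each node is a subset of $X$. Nodes at levels $i\ge0$ are singletons, and nodes below them are *crowds*. Each node $A$ at a level $i\le0$ also has a *waiting room* $W(A)$, which holds points that belong to no node. We maintain three invariants.

1. **Tightness.** A level-$i$ node $A$ has $|A|\ge4^{-i}$ and $d(A,A)\le r_i/4$.
2. **Covering.** If $A$ is at level $i$, then $d(y,A)\le\frac54r_i$ for every $y$ in $W(A)$ or in a child of $A$.
3. **Separation.** Distinct level-$i$ nodes are more than $\frac34r_i$ apart. A point waiting at level $i+1$ is more than $\frac34r_i$ from every level-$i$ node.

Below level $0$ the nesting invariant of [5] is dropped, and the crowds are pairwise disjoint. This keeps unread pairs available for finding new crowds.

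**Definition 1.** The *doubling constant* of $X$ is the least $\lambda\ge2$ such that each ball of $X$ is covered by $\lambda$ balls of half its radius. The *expansion constant* of a finite metric space is the least $c\ge2$ such that doubling the radius of a ball multiplies its cardinality by at most $c$.

If $X\cup\{q\}$ has expansion constant $c$, as is assumed in [1], then every subset of $X$ has $\lambda\le c^4$ (Appendix B).

**Definition 2.** The *noise radius* of $x\in X$ is
$$\rho_t(x)=\min\{r>0:\ r^2|B(x,r)|\ge t\}.$$

At this radius, the bias of averaging over the ball balances the noise left in the average. For $K\ge1$ we have $\rho_t\le\rho_{Kt}\le\sqrt K\rho_t$.

## 3 The Crowd Cover Tree Algorithm

Search and insertion share a tolerance $\epsilon\ge0$. With $\epsilon=0$, the tree grows as deep as the data allow.

### 3.1 Finding Nearest Neighbors

The search keeps an upper confidence bound $U$ on the distance to its current answer. It abandons nodes whose descendants cannot improve on $U$.

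**Algorithm 1: `Crowd-Find-Nearest`$(q)$**

1. Set $U=\infty$, $i=i_{\rm top}$ and $E=\{\text{root}\}$.
2. For each $A\in E$, evaluate $\hat d(q,A)$. If $\hat d(q,A)+6r_i<U$, set $U$ to this value and let $\hat x$ be any point of $A$.
3. Let $Q_i=\{A\in E:\hat d(q,A)\le U+3r_i\}$.
4. If $r_i\le\epsilon$, or if no node of $Q_i$ has a child, return $(\hat x,U)$. Otherwise let $E$ be the set of children of $Q_i$, decrease $i$ by one, and go to step 2.

### 3.2 Building the Tree

An ordinary cover tree turns an uncovered point into a node at once. Below level $0$, we make the point wait. By the doubling property, a large waiting room must contain a tight subset. To find it, we replace the observed matrix by a pseudometric that is close to it in operator norm, and look for a populous ball.

**Algorithm 2: `Find-Crowd`$(S,i)$**

1. Set $g=12\sqrt{|S|+L}$, $s=r_i/36$ and $k=\lceil\max\{4^{-i},3g/s\}\rceil$.
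2. Find a pseudometric $\tilde d$ on $S$ with $\|\tilde d-Y_S\|\le2g$.
3. If some $\tilde d$-ball of radius $4s$ contains at least $k$ points, return $k$ of them. Otherwise, or if step 2 failed, return nothing.

Step 2 is a semidefinite program. With high probability $d_S$ satisfies its norm constraint with slack $g$, so it can be solved in polynomial time.

The first point $x_1$ forms a chain of copies of $\{x_1\}$ at levels $i_{\rm top},\dots,0$. Each later point is inserted as follows.

**Algorithm 3: `Crowd-Insert`$(p)$**

1. Let $Q_{i_{\rm top}}=\{\text{root}\}$. Going down until it is empty, let $Q_j$ be the set of children $A$ of $Q_{j+1}$ with $\hat d(p,A)\le5r_j$.
2. Let $i$ be the lowest level at which some $A\in Q_i$ has $\hat d(p,A)\le r_i$. Fix such an $A$.
3. If $i\ge1$, attach below $A$ a chain of copies of $\{p\}$ at levels $i-1,\dots,0$, and stop.
4. If $r_i\le\epsilon$, stop. Otherwise add $p$ to $W(A)$ and call the oracle between $p$ and the other points there.
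5. If `Find-Crowd`$(W(A),i-1)$ returns a set $G$, make $G$ a child of $A$ and empty the waiting rooms of all nodes in $Q_i$.

A point that leaves a room without entering a crowd is discarded. The guarantees below still compare the answer with *all* of $X$.

## 4 Theoretical Guarantees of the Crowd Cover Tree

All proofs are in Appendix A. Lemma 3 and Theorems 4, 6 and 7 hold together on one event of probability at least $1-\delta$. Throughout, $K=\lambda^{O(1)}$ is a quantity fixed in the analysis and unknown to the algorithm.

### 4.1 Memory and Accuracy

**Lemma 3.** *The three invariants hold after every insertion. The finished tree can be stored in $O(n)$ words.*

A region can lose only a bounded number of roomfuls of points at each level, and room sizes grow geometrically with depth. So a populous ball must push a point deep into the tree. This gives the following guarantee.

**Theorem 4.** *The output of `Crowd-Find-Nearest` satisfies*
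$$d(q,\hat x)\le U\le\min_{x\in X}\Big(d(q,x)+22\max\{\epsilon,\rho_{KL}(x)\}\Big).$$

An algorithm can do better in one location by always guessing there. It cannot do substantially better in two.

**Proposition 5.** *Let $X$ be any finite metric space, known to the algorithm, and let the noise be standard Gaussian. Let $\phi:X\to[0,\infty)$. Suppose that for every query the algorithm achieves $d(q,\hat x)\le d(q,x_q)+\phi(x_q)$ with probability at least $3/4$. Then the balls $B(x,\phi(x))$ with $\phi(x)<\rho_1(x)/4$ intersect pairwise.*

In this sense, Theorem 4 with $\epsilon=0$ is pointwise optimal within a factor $\lambda^{O(1)}\sqrt L$.

### 4.2 Query Complexity

**Theorem 6.** *Let $r^*=\max\{d(q,x_q),\rho_{KL}(x_q)\}$. If $\epsilon\ge r^*$, the search makes at most $\lambda^{O(1)}(\log R+L/\epsilon^2)$ calls. For any $\epsilon\geq 0$, if $X\cup\{q\}$ has expansion constant $c$, the number of calls is at most*
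$$c^{O(1)}\left(\log R+\frac{L}{\max\{\epsilon,\rho_{KL}(x_q)\}^2}\right).$$

### 4.3 Insertion and Build Complexity

**Theorem 7.** *The number of calls made to insert $p$ is at most*
$$\lambda^{O(1)}\left(\log R+\frac{L}{\max\{\epsilon,\rho_L(p)\}^2}\right).$$

The build cost is the sum of this bound over $p\in X$. Each insertion solves at most one semidefinite program.

### 4.4 The Price of Persistence

We now allow any $\tau\in[0,1]$.

**Definition 8.** For an integer $D\ge1$, an instance $(X,q)$ is *$D$-regular* if $X\cup\{q\}$ has diameter at most $1$ and expansion constant at most $2^{D+1}$, and
$$|B(x,r)|\ge\tfrac n6(r/2)^D\qquad\text{for all }x\in X,\ 0<r\le1.$$

The particular constants in this definition do not matter for the upper bound.

**Theorem 9.** *Let $\epsilon>0$ be below a suitable absolute constant. Put*
$$\omega=\max\{1,\tau^2/\epsilon^2\},\qquad \ell=\log\frac1{\epsilon\delta}.$$
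*The constant $C$ and the implied constants below depend only on $D$.*

*(a) Suppose $n\ge C\omega\epsilon^{-D}\ell$. A polynomial-time algorithm solves every $D$-regular instance with probability at least $1-\delta$. It uses $O(\omega\epsilon^{-D-2}\ell^2)$ calls to build and $O(\epsilon^{-2}\ell)$ calls for the query.*

*(b) Suppose $n\ge C\epsilon^{-D}\log(1/\epsilon)$ and that $\xi,\eta$ are standard Gaussian. Consider an adaptive algorithm that makes at most $T_b$ calls before $q$ arrives and at most $T_q$ calls afterwards, on any pairs. If it solves every $D$-regular instance of size $n$ with probability at least $3/4$, then*
$$n=\Omega(\omega\epsilon^{-D}),\qquad T_q=\Omega(\epsilon^{-2}),\qquad \epsilon^DT_b+T_q=\Omega\!\left(\frac{\omega\,\epsilon^{-2}}{\log^2(1/\epsilon)}\right).$$

For $\tau=1$, about $\epsilon^{-D-4}$ build calls buy queries of cost about $\epsilon^{-2}$. Cutting the build budget by a suitable polylogarithmic factor forces the query cost up to $\tilde\Omega(\epsilon^{-4})$.

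The hard instance has about $\epsilon^{-D}$ cells, each split into two hidden halves. To find a point in the same half as $q$ is to guess the product of two signs. The next lemma limits every adaptive attempt to do so.

**Lemma 10.** *Let $V$ be finite, let $\sigma\in\{\pm1\}^V$ be uniform, and write $\sigma_S=\prod_{z\in S}\sigma_z$. An algorithm takes a bounded number of adaptive steps. At step $t$ it chooses a two-element set $e_t\subseteq V$ and a real number $\theta_t$, and observes*
$$y_t=\theta_t\sigma_{e_t}+N(0,1)$$
*with fresh noise. Put $w_e=\sum_{t:e_t=e}\theta_t^2$. Suppose every run has $\sum_ew_e^2\le a^2$ and $\sum_ew_e\le b$, where $a>0$. Then any pair $\hat e$ that it outputs satisfies*
$$(\mathbb E\,\sigma_{\hat e})^4\le4\Big(\exp\big(12a+6b\,e^{-1/(36a)}\big)-1\Big).$$

The total information $b$ may be very large. What matters is $a$, which measures how concentrated that information is. For $T$ distinct pairs of strength $\theta$, we have $a=\theta^2\sqrt T$. A constant advantage then requires $T=\Omega(\theta^{-4}/\log^2(1/\theta))$, however large $V$ is.

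## 5 Conclusion

Nearby points can replace repeated measurements down to the noise radius. Doing so leaves the query cost unchanged up to logarithms, and multiplies the build cost by $\max\{1,\tau^2/\epsilon^2\}$.

Several matters remain open. The bounds in Theorem 9 differ by logarithmic factors, and we have not optimized the powers of $\lambda$ and $c$. We do not determine the best build cost when queries may use more than $\omega\epsilon^{-2}$ calls. We also do not support removal. Repairing a crowd would reuse pairs that have already been read, which our independence argument does not allow.

## A Proofs

### A.1 The good event

**Lemma 11.** *With probability at least $1-\delta$, both of the following hold.*

*(i) For each $p\in X\cup\{q\}$ and each node $A$ present when $p$ arrives, $|\hat d(p,A)-d(p,A)|\le4\sqrt{L/|A|}$.*

*(ii) Every set $S$ passed to `Find-Crowd` has $\|Y_S-d_S\|\le12\sqrt{|S|+L}$.*

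*Proof.* The state of the tree when $p$ arrives depends only on the noise among earlier points. There are at most $n$ distinct node sets. Conditionally on the state, each inequality in (i) fails with probability at most $2e^{-8L}$. The total is at most $2n(n+1)e^{-8L}\le\delta/2$.

For (ii), a *batch* is the sequence of points that enter one room between consecutive emptyings. Each $S$ is an initial segment of a batch, and a batch is identified by its first point.

Fix $z\in X$, a length $M$ and a unit vector $u\in\mathbb R^M$. Suppose that $p$ arrives as the $j$th member, $j\le M$, of a batch $z_1=z,z_2,\dots$. In that case define
$$\zeta_p=2u_j\sum_{k<j}u_k\xi_{pz_k},\qquad v_p=4u_j^2\sum_{k<j}u_k^2 .$$
Otherwise set $\zeta_p=v_p=0$.

The room that $p$ joins depends only on the earlier state and on the noise between $p$ and points in nodes. Waiting points belong to no node. Given that information, $\zeta_p$ is therefore centered and subGaussian with variance proxy $v_p$. Since $\sum_pv_p\le2$, iterated conditioning gives $\mathbb E\exp(t\sum_p\zeta_p)\le e^{t^2}$. Hence
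$$\mathbb P\Big(\big|\textstyle\sum_p\zeta_p\big|>6\sqrt{M+L}\Big)\le2e^{-9(M+L)} .$$
If the batch reaches length $M$, this sum equals $u^\top(Y_S-d_S)u$ for its first $M$ points $S$. Take a union bound over the net of Fact B2, over $M$ and over $z$. The total is at most $ne^{-9L}\le\delta/2$. ∎

We work on this event in Sections A.2 and A.3, except in the proof of Proposition 5. By tightness, the error in (i) is at most $r_i/4$ at level $i$.

### A.2 Memory and accuracy

**Lemma 12.** *Let $i<0$. Any set returned by `Find-Crowd`$(S,i)$ satisfies tightness at level $i$. If $\operatorname{diam}S\le5r_i$ and $|S|\ge C_0\lambda^{18}4^{-i}$, where $C_0$ is an absolute constant, then a set is returned.*

*Proof.* By Lemma 11(ii), step 2 succeeds and $\|\tilde d-d_S\|\le3g$. Testing on indicator vectors gives
$$|\tilde d(G,G)-d(G,G)|\le3g/|G|\le s\qquad\text{whenever }G\subseteq S,\ |G|\ge k.$$
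A returned set has $\tilde d(G,G)\le8s$. So it has $d(G,G)\le9s=r_i/4$, and its size is $k\ge4^{-i}$.

If $\operatorname{diam}S\le5r_i=180s$, then $\lambda^9$ balls of radius $s/2$ cover $S$. Some $G\subseteq S$ therefore has diameter at most $s$ and size at least $|S|/\lambda^9$. Since $L\geq1$,
$$k\le4^{-i}+81\cdot2^{-i}\sqrt{|S|+1}+1,$$
so the size assumption gives $|G|\ge2k$. Then $\tilde d(G,G)\le2s$, and some $z\in G$ has $\tilde d(z,G)\le2s$. By Markov's inequality, at least half of $G$ is within $\tilde d$-distance $4s$ of $z$. ∎

*Proof of Lemma 3.* Assume the invariants hold before $p$ arrives.

First, every level-$j$ node $A'$ with $d(p,A')\le\frac{19}4r_j$ lies in $Q_j$. This follows by induction from the root. The parent of $A'$ is within $\frac{19}4r_j+\frac54r_{j+1}\le\frac{19}4r_{j+1}$ of $p$, and $\hat d(p,A')\le5r_j$.

The root passes the test in step 2, so the level $i$ exists. We have $d(p,A)\le\frac54r_i$. By the previous paragraph and the minimality of $i$, the point $p$ is more than $\frac34r_j$ from every node at every level $j<i$. Steps 3 and 4 therefore preserve the invariants.

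In step 5, the new node $G$ is tight by Lemma 12. It inherits covering, and separation from the other nodes, from its points. It remains to check the points still waiting. Suppose $y$ waits at a level-$i$ node $A'$ and $d(y,G)\le\frac34r_{i-1}$. Then
$$d(p,A')\le d(p,A)+d(A,G)+d(G,y)+d(y,A')\le\big(\tfrac54+\tfrac54+\tfrac38+\tfrac54\big)r_i<\tfrac{19}4r_i .$$
So $A'\in Q_i$, and its room has been emptied.

Finally, nodes are disjoint apart from the copies in a singleton chain. Storing each chain as one record takes $O(n)$ words in all. ∎

We will use three consequences.

* **Size.** By covering, a level-$i$ node and a room at level $i+1$ both have diameter at most $5r_i$. By Lemma 12, each node or room at level $i$ has at most $\lambda^{O(1)}\max\{1,4^{-i}\}$ points.
* **Descent.** Every descendant of a level-$i$ node is within $\frac54(r_i+r_{i-1}+\cdots)=\frac52r_i$ of it.
* **Packing.** At most $\lambda^{O(1)}$ level-$i$ nodes lie within $O(r_i)$ of a given point or set. Indeed, each node $A$ contains a point $z_A$ with $d(z_A,A)\le r_i/4$. By separation these points are more than $r_i/4$ apart, so the doubling property bounds their number.

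**Lemma 13.** *There is $K=\lambda^{O(1)}$ with the following property. Let $x\in X$ and $j\le i_{\rm top}$. If $j\ge0$ or $r_j\ge\max\{\epsilon,\rho_{KL}(x)\}$, then the finished tree has a level-$j$ node within $4r_j$ of $x$.*

*Proof.* Put $i(p)=0$ if $p$ became a singleton. Otherwise let $i(p)\le0$ be the level chosen in step 2 of its insertion. Some level-$i(p)$ node is within $\frac54r_{i(p)}$ of $p$. For $j\ge i(p)$, its level-$j$ ancestor is within $\frac54(r_{i(p)}+\dots+r_j)\le\frac52r_j$ of $p$. So it suffices to find $p\in B(x,r_j)$ with $i(p)\le j$. For $j\ge0$, take $p=x$.

Let $j<0$. We count the points of $B(x,r_j)$ with $i(p)>j$. By packing at level $0$, at most $\lambda^{O(1)}$ of them became singletons. Each of the others, with $i(p)=i$, has $r_i>\epsilon$. It therefore entered the room of a level-$i$ node within $3r_i$ of $x$. For each $i$ there are at most $\lambda^{O(1)}$ such rooms.

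The room of such a node $A'$ is emptied only when the insertion of some $p'$ creates a level-$(i-1)$ node $G$, with parent $A$, and $A'\in Q_i$. In that case
$$d(A',G)\le d(A',p')+d(p',A)+d(A,G)\le8r_i .$$
By packing, this happens at most $\lambda^{O(1)}$ times. Between emptyings, the room receives at most $\lambda^{O(1)}4^{-i}$ points. Summing over $j<i\le0$, the count is at most $K'4^{-j}$ for some $K'=\lambda^{O(1)}$.

Set $K=512K'$. Then $|B(x,r_j)|\ge KL/r_j^2=2K'4^{-j}$, so the required point exists. ∎

*Proof of Theorem 4.* If $\hat x$ comes from a level-$i$ node $A$, then
$$d(q,\hat x)\le d(q,A)+5r_i\le\hat d(q,A)+6r_i=U .$$

Now let $x$ and $j$ satisfy the hypothesis of Lemma 13, and let $A$ be the node it provides. Assume that the tolerance does not stop the search above level $j$. If $A$ is evaluated, then $U\le d(q,A)+\frac{25}4r_j$. Otherwise an ancestor $A'$ at some level $i>j$ was evaluated and dropped, and then
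$$U<\hat d(q,A')-3r_i\le d(q,A)+\big(\tfrac52+\tfrac14-3\big)r_i\le d(q,A).$$
In both cases, once level $j$ has been processed or the search has ended,
$$U\le d(q,x)+11r_j. \tag{1}$$
Take for $j$ the lowest level with $r_j\ge\max\{\epsilon,\rho_{KL}(x)\}$, or $j=i_{\rm top}$ if there is none. Then (1) applies, and $r_j\le2\max\{\epsilon,\rho_{KL}(x)\}$. ∎

*Proof of Proposition 5.* Let $R'=1+\operatorname{diam}X$, and let $q_0$ be at distance $R'$ from every point. For $x\in X$, put $h=\rho_1(x)/4\le1/4$ and define a query $q_x$ by
$$d(q_x,z)=R'-\max\{h-d(x,z),0\}.$$
This function is $1$-Lipschitz and exceeds $\operatorname{diam}X$, so it extends the metric. The nearest neighbor of $q_x$ is $x$.

By the definition of $\rho_1$, we have $|B(x,h)|\le\rho_1(x)^{-2}$. The KL divergence between the complete observations under $q_x$ and under $q_0$ is thus at most $\frac12h^2|B(x,h)|\le1/32$. Their total variation distance is at most $1/8$.

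If $\phi(x)<h$, success on $q_x$ means that $\hat x\in B(x,\phi(x))$. This event then has probability at least $5/8$ under $q_0$. Two such events cannot be disjoint. ∎

### A.3 Query and insertion complexity

*Proof of Theorem 6.* The root costs one call. The children of $Q_i$ are evaluated only if $r_i>\epsilon$, so we consider only such levels.

Suppose $r_i\ge r^*$. By (1) with $x=x_q$, we have $U\le12r_i$ when $Q_i$ is formed. The children of $Q_i$ are then within $18r_i$ of $q$. By the packing and size bounds, they cost at most $\lambda^{O(1)}\max\{1,4^{-i}\}$ calls. Since $4^{-i}=256L/r_i^2$, these levels together cost at most
$$\lambda^{O(1)}\big(\log R+L/\max\{\epsilon,r^*\}^2\big).$$
This proves the first claim.

Suppose $\epsilon<r_i<r^*$. Apply (1) at the lowest level $j$ with $r_j\ge r^*$, or at $i_{\rm top}$ if there is none. It gives $U\le23r^*$. Every point in a child of $Q_i$ therefore lies in $B(q,28r^*)$. No pair is called twice, so all these levels together cost at most $|B(q,28r^*)|$. There are two cases.

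* If $r^*=d(q,x_q)$, the ball of radius $r^*/2$ about $q$ in $X\cup\{q\}$ contains only $q$. The cost is at most $c^6$.
* Otherwise $r^*=\rho_{KL}(x_q)>\epsilon$, and the cost is at most
$$|B(x_q,29r^*)|\le c^6\big(1+|B(x_q,r^*/2)|\big)\le c^6\big(1+4KL/(r^*)^2\big).$$

The second claim follows because $\lambda\le c^4$. ∎

*Proof of Theorem 7.* The nodes of $Q_i$ are within $\frac{21}4r_i$ of $p$. Their children, together with a room at level $i$, cost at most $\lambda^{O(1)}\max\{1,4^{-i}\}$ calls.

Suppose $i<0$ and $Q_i$ is nonempty. A level-$i$ node exists, so $r_i>\epsilon/2$ by step 4. Also, a node of $Q_i$ places at least $4^{-i}$ points in $B(p,11r_i)$, so $11r_i\ge\rho_L(p)$. Summing the geometric series over these levels, and adding the $O(\log R)$ levels $i\ge0$, gives the bound. ∎

*Proof of Theorem 9(a).* Whenever a pair is first needed, average $\lceil1/(\omega\epsilon^2)\rceil$ calls and store the result. This is a fully persistent oracle with variance proxy at most $\nu^2=2\omega\epsilon^2$. We apply the preceding results to $d/\nu$, with $R=\max\{2,1/\nu\}$ and failure probability $\delta/2$. Distances below are in the original units.

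Put $\epsilon'=\epsilon/23$. Insert a uniformly random subset $X'$ of $m=\lceil C\omega\epsilon^{-D}\ell\rceil$ points, with tolerance $\epsilon'$. Its doubling constant, and hence $K$, is bounded in terms of $D$. Here $L=\log(2m/\delta)=O(\log C+\ell)$.

Let $t=d(q,x_q)$. The ball $B(x_q,t)$ lies in $B(q,2t)$, which has at most $c^2$ points. Regularity gives $n(t/2)^D\le6c^2$, so $t\le\epsilon'/4$ when $C$ is large.

The ball $B(x_q,\epsilon'/4)$ holds an $\Omega(\epsilon^D)$ fraction of $X$. By Fact B3, for large $C$ it contains at least $KL\nu^2/\epsilon'^2=O(\omega L)$ points of $X'$, with probability at least $1-\delta/2$.

On this event, the point $x'\in X'$ nearest to $q$ has $d(q,x')\le\epsilon'/2$, and all those sampled points are within $\epsilon'$ of $x'$. So the noise radius $\rho_{KL\nu^2}(x')$, computed in $X'$, is at most $\epsilon'$. Theorem 4 gives $d(q,\hat x)\le23\epsilon'=\epsilon$.

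By Theorem 7 and the first claim of Theorem 6, each insertion and the search read $O(\log R+L\nu^2/\epsilon^2)=O(\omega\ell)$ pairs. Each therefore makes $O(\ell/\epsilon^2)$ calls, and there are $m$ insertions. ∎

### A.4 The adaptive lower bound

We begin with a deterministic inequality. It is a discrete form of the familiar bound on a quadratic operator by the number operator.

**Lemma 14.** *Let $w_e\ge0$ be weights on the pairs of $V$ with $\sum_ew_e^2\le a^2$. For any nonnegative numbers $(u_S)_{S\subseteq V}$,*
$$\sum_ew_e\sum_Su_Su_{S\triangle e}\le a\sum_S(3|S|+1)u_S^2 .$$

*Proof.* Group the terms by $P=S\setminus e$. The left side becomes
$$2\sum_P\ \sum_{e=\{z,z'\}:\ e\cap P=\emptyset}w_e\big(u_Pu_{P\cup e}+u_{P\cup z}u_{P\cup z'}\big).$$
Fix $P$, and let $e$ range over pairs disjoint from $P$. By Cauchy–Schwarz and the AM–GM inequality,
$$2\sum_ew_eu_Pu_{P\cup e}\le a(|P|+1)u_P^2+\frac a{|P|+1}\sum_eu_{P\cup e}^2 .$$
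A set $S$ has $\binom{|S|}2$ representations as $P\cup e$. So the sum of these bounds over $P$ is at most $a\sum_S(\frac32|S|+1)u_S^2$.

By Cauchy–Schwarz again,
$$2\sum_ew_eu_{P\cup z}u_{P\cup z'}\le\sqrt2\,a\sum_{z\notin P}u_{P\cup z}^2 .$$
The sum of these bounds over $P$ is $\sqrt2\,a\sum_S|S|u_S^2$. Finally, $\frac32+\sqrt2<3$. ∎

*Proof of Lemma 10.* Let $\mathbb P_0$ be the law of a run in which every $y_t$ is pure standard Gaussian noise. For fixed $\sigma$, the likelihood ratio of a run with respect to $\mathbb P_0$ is
$$\Lambda_\sigma=\exp\sum_t\big(\theta_t\sigma_{e_t}y_t-\theta_t^2/2\big).$$
Let $F_S=2^{-|V|}\sum_\sigma\sigma_S\Lambda_\sigma$ be its Fourier coefficients. For $\beta\in[\frac12,1]$, define
$$Z(\beta)=\mathbb E_0\sum_S\beta^{|S|}F_S^4,\qquad f(\beta)=\log Z(\beta).$$

*Step 1: reduction to $f(1/2)$.* We have $\mathbb E\,\sigma_{\hat e}=\mathbb E_0F_{\hat e}$, and $\mathbb E_0F_\emptyset^4\ge(\mathbb E_0F_\emptyset)^4=1$. Therefore
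$$(\mathbb E\,\sigma_{\hat e})^4\le\mathbb E_0\sum_{|S|=2}F_S^4\le4\big(Z(\tfrac12)-1\big). \tag{2}$$

*Step 2: four copies of the labels.* Let $\pi$ be the probability measure on quadruples $(\sigma^1,\dots,\sigma^4)$ whose density with respect to the uniform measure is
$$\prod_{z\in V}\big(1+\beta\sigma^1_z\sigma^2_z\sigma^3_z\sigma^4_z\big)=\sum_S\beta^{|S|}\sigma^1_S\sigma^2_S\sigma^3_S\sigma^4_S .$$
The density is nonnegative because $\beta\le1$. Put $\Pi=\prod_{j=1}^4\Lambda_{\sigma^j}$, so that $Z=\mathbb E_0\mathbb E_\pi\Pi$. Also put
$$H=\sum_ew_e\sum_{j<k}\sigma^j_e\sigma^k_e,\qquad\text{so that }|H|\le6b .$$
With $s_t=\sum_j\sigma^j_{e_t}$, expanding $s_t^2$ shows that
$$\Pi e^{-H}=\exp\sum_t\big(\theta_ts_ty_t-\theta_t^2s_t^2/2\big).$$
For a fixed quadruple, $\theta_ts_t$ is determined before $y_t$ is drawn. Hence $\mathbb E_0[\Pi e^{-H}]=1$, however the algorithm adapts. In particular, $Z\le e^{6b}$.

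*Step 3: a differential inequality.* Let $\mathbb P^*$ have density $\Pi/Z$ with respect to $\mathbb P_0\otimes\pi$. Then $\mathbb E^*e^{-H}=1/Z$, so Jensen's inequality gives $f\le\mathbb E^*H$. Expanding the density of $\pi$, and using the symmetry among the six pairs $j<k$, we get
$$f(\beta)\le\frac6Z\,\mathbb E_0\sum_ew_e\sum_S\beta^{|S|}F_S^2F_{S\triangle e}^2 .$$
Set $u_S=\beta^{|S|/2}F_S^2$. Since $|S\triangle e|\le|S|+2$, each term of the inner sum is at most $\beta^{-1}u_Su_{S\triangle e}$. Lemma 14 holds on every run, so it does not matter that $w$ depends on the observations. It yields
$$f(\beta)\le\frac{6a}{\beta Z}\,\mathbb E_0\sum_S(3|S|+1)\beta^{|S|}F_S^4=18af'(\beta)+\frac{6a}\beta\le18af'(\beta)+12a .$$

*Step 4: integration.* The last inequality says that $(f(\beta)-12a)e^{-\beta/(18a)}$ is nondecreasing. Since $f(1)\le6b$,
$$f(\tfrac12)\le12a+6b\,e^{-1/(36a)} .$$
Substituting into (2) completes the proof. ∎

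*Proof of Theorem 9(b).*

*The instance.* Choose an integer $h$ with $\theta:=2^{-h-1}\in(\epsilon,2\epsilon]$. Take a complete $2^D$-ary tree of depth $h$, and call its $N=(2\theta)^{-D}$ leaves *cells*. Assign $k$ or $k+1$ points of $X$ to each cell, where $k=\lfloor n/N\rfloor$. Put $q$ in a uniformly random cell $J$. Give every point, including $q$, an independent uniform sign. The signs split each cell into two *halves*. Distances are defined as follows.

* Points in different cells are at distance $2^{-j}$, where $j$ is the depth of the cells' deepest common ancestor.
* Points in opposite halves of one cell are at distance $2\theta$.
* The points of one half lie on a line with spacing $\gamma$, with $q$ last if it is present. We take $\gamma\le\min\{\theta/n,n^{-2}\}$.

This is a metric. By Hoeffding's inequality and the assumption on $n$, each half contains at least a third of the data points of its cell, except with probability $2Ne^{-k/18}\le0.01$.

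On that event the instance is $D$-regular. Doubling a radius multiplies the size of a ball by at most $3$ inside a half, by at most $4$ from a half to its cell, and by at most $2^D(k+2)/k\le2^{D+1}$ above that. For the mass bound, a ball of radius $r\ge2\theta$ is a subtree with at least $n(r/2)^D/2$ points. A ball with $\gamma n\le r<2\theta$ is a half, with at least $n(2\theta)^D/6$ points. For $r<\gamma n$, the required size is less than $1$.

On the same event, a correct answer must lie in the half containing $q$.

The number of calls is bounded. So for small enough $\gamma$, replacing $\gamma$ by $0$ changes the law of the run by at most $0.01$ in total variation. From now on we use the oracle with $\gamma=0$, on which the algorithm returns a point in the half of $q$ with probability at least $0.73$. Inside a cell, the distance on a pair $e$ is now $\theta-\theta\sigma_e$. All other distances are independent of the signs.

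*Repeated calls.* For $\tau<1$, the noise in $j$ calls on one pair has covariance $\Sigma=\tau^2\mathbf 1\mathbf 1^\top+(1-\tau^2)I$. Subtract the known constant $\theta$ and whiten the calls in order, by Gram–Schmidt. This invertible transformation produces observations of the form in Lemma 10, with total weight
$$w_e=\theta^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1=\frac{\theta^2j}{1-\tau^2+j\tau^2}\le\theta^2\min\{j,\tau^{-2}\}. \tag{3}$$
For $\tau=1$, repeats can be ignored and the same bound holds.

*The bounds on $n$ and $T_q$.* Condition on $J$ and on all signs except that of $q$. Only the at most $k+1$ pairs joining $q$ to its cell depend on the remaining sign. By (3) and Fact B4, the two laws of the run have KL divergence at most $2\theta^2\mu$, where
$$\mu=\min\{T_q,(k+1)/\tau^2\}.$$
The success probability is then at most $\frac12+\frac12\theta\sqrt\mu$. Hence $\mu\ge1/(5\theta^2)$. Since $n\ge Nk$ and $k\ge1$, the first two claims follow.

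*The bound on construction.* The build phase is independent of $J$. By Markov's inequality, with probability at least $0.95$ it makes at most $20T_b/N$ calls inside cell $J$. Put $T=20T_b/N+T_q$.

Condition on $J$ and on the signs outside it. Let $V$ consist of the points of cell $J$, including $q$. All calls on pairs not contained in $V$ can then be simulated. Stop the algorithm if it is about to exceed $T$ calls inside $V$. Output $\hat e=\{q,\hat x\}$ if it finishes with $\hat x\in V$, and an arbitrary pair in $V$ otherwise. Averaged over the conditioning,
$$\mathbb P(\sigma_{\hat e}=1)\ge0.68,\qquad\text{so}\qquad\mathbb E\,\sigma_{\hat e}\ge0.36 .$$

Let $a=1/(144\log(1/\theta))$. Suppose for a contradiction that
$$T\le a^2\theta^{-2}\max\{1,\tau^2/\theta^2\}.$$
By (3), every run satisfies
$$\sum_ew_e\le\theta^2T\le\theta^{-2},\qquad\sum_ew_e^2\le\theta^4T\min\{T,\tau^{-2}\}\le a^2 .$$
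Since $e^{-1/(36a)}=\theta^4$, Lemma 10 gives, under every conditioning,
$$(\mathbb E\,\sigma_{\hat e})^4\le4\big(e^{12a+6\theta^2}-1\big).$$
The right side is less than $0.36^4$ once $\epsilon$ is below an absolute constant. This is the desired contradiction. Therefore
$$20(2\theta)^DT_b+T_q>a^2\theta^{-2}\max\{1,\tau^2/\theta^2\},$$
which is the third claim. ∎

## B External Results Used in Proofs

**Fact B1 (expansion implies doubling).** Every subset of a finite metric space with expansion constant $c$ has doubling constant at most $c^4$. To recall why, take a maximal set of its points that lie within $2r$ of $x$ and are pairwise more than $r$ apart. In the full space, their balls of radius $r/2$ are disjoint and lie within $5r/2$ of $x$. Each contains at least a $c^{-4}$ fraction of that larger ball.

**Fact B2 (nets; [13, Chapter 4]).** There is a set of at most $9^M$ unit vectors in $\mathbb R^M$ such that every symmetric $M\times M$ matrix $\Xi$ satisfies $\|\Xi\|\le2\max_u|u^\top\Xi u|$, with the maximum taken over that set.

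**Fact B3 (sampling; [14]).** A binomial or hypergeometric variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Fact B4 (chain rule and Pinsker's inequality).** Suppose an adaptive algorithm makes a bounded number of unit-variance Gaussian observations, whose means under two hypotheses differ by $\Delta_t$ at step $t$. The KL divergence between the two laws is $\frac12\mathbb E\sum_t\Delta_t^2$, with the expectation taken under the first. Their total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
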